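# How Many Bits Does a Federated Client Need? Message Length Versus Rounds Under Random Polling

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server reaches only a few random clients at a time, and must tell each of them, in a short message, where the model has moved since their last contact. We determine what this costs in the non-blocking model of Zakerinia et al. (2024). Suppose that $n$ clients hold $L$-smooth non-convex losses with initial gap $\Delta$, that $s$ of them are polled per round, and that messages have $B$ bits per coordinate. With exact gradients, small $\varepsilon$ and high dimension, the optimal number of rounds to find an $\varepsilon$-stationary point is, up to factors polylogarithmic in $n$,

$$
\Big(1+\frac{n}{sR}\Big)\frac{L\Delta}{\varepsilon^2},
\qquad
R=\min_{j\ge1}\Big(n\,2^{B(j-1)(j-2)/2}\Big)^{1/j}.
$$

Thus $(\frac12+o(1))\log_2 n$ bits per coordinate are necessary and sufficient for a $\sqrt n$ dependence on the number of clients, while any constant number of bits forces $n^{1-o(1)}$. The upper bound allows arbitrarily heterogeneous data. The lower bound covers all randomized protocols and all encodings, and needs only two nearly identical types of client. Both bounds extend to stochastic gradients, and the $n^{1-o(1)}$ barrier also holds for synchronous methods that sample clients at random.

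## 1 INTRODUCTION

Federated learning at scale must cope with clients that hold different data, with a server that cannot wait for them, and with narrow links. Zakerinia et al. (2024) asked how far these three constraints can be met together. In their algorithm, QuAFL, the server polls $s$ of $n$ clients at random. A polled client answers at once with work done on an older model, and receives the current model, quantized relative to its own stale copy.

Their analysis uses $O(\log n)$ bits per coordinate and requires $\Omega(n^3)$ rounds, and they leave the dependence on $n$ open. The role of the message length is also unclear. When all clients take part in every round, a constant number of bits per coordinate is known to cost only a constant factor. One might expect the same under random polling.

**Contribution.** We show that this expectation is false, and we find the whole trade-off. For $N>0$ and an integer $B\ge1$, define

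$$
R(N,B)=\min_{j\in\{1,2,\dots\}}\Big(N\,2^{B(j-1)(j-2)/2}\Big)^{1/j}.\tag{1}
$$

Up to polylogarithmic factors, the progress of one gradient descent step costs $1+n/(sR)$ rounds. Here $N=n$ for exact gradients, and gradient noise only reduces $N$. With messages as long as QuAFL's, our algorithm brings the dependence on $n$ from $n^3$ down to $\sqrt n$. With $o(\log n)$ bits per coordinate, no algorithm does better than $n^{1-o(1)}$.

**Overview.** Measure distances in gradient steps, and suppose that the server makes $R$ steps between two polls of a typical client. That client's copy of the model is then off by $R$, and one message can divide the error by $2^B$.

To learn the current model, a client needs one poll during the last step, a second during the last $2^B$ steps, a third during the last $2^{2B}$ steps, and so on. It needs one more poll to return its answer. Such a pattern of $j$ polls has probability about $R^{-j}2^{B(j-1)(j-2)/2}$. Formula (1) is the highest speed at which some client can still be expected to have this pattern.

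The algorithm must run on these few lucky clients without drifting toward their data. It uses them only for gradient differences over short distances. Longer differences are left to larger groups, which need to know the model less precisely.

The lower bound must exclude every way of preparing clients in advance. We construct a smooth function that forces the model along a path whose position $u$ steps ahead is uncertain by about $u$, in almost all $d$ dimensions and at all relevant scales at once. Each part of the path is disclosed only after some client has located the previous part.

**Related Work.** The difficulty of compressing the downlink for returning clients was noted by Sattler et al. (2019) and Philippenko and Dieuleveut (2021). It motivates DoCoFL (Dorfman et al., 2023), in which clients download an anchor ahead of time. These works give algorithms rather than impossibility results.

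Known lower bounds for non-convex optimization with compression prescribe the compressor and restrict the algorithm (Huang et al., 2022; Gruntkowska et al., 2024). The closest is that of Tyurin (2025), for zero-respecting methods with random sparsification. Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) allow arbitrary encodings, but count total bits for convex problems. *None of these bounds captures the interaction of message length with random participation.*

Guarantees for asynchronous methods typically grow linearly with the average or maximum delay (Koloskova et al., 2022; Mishchenko et al., 2022), also with variance reduction (Jiang et al., 2026). In our setting the average delay is $n/s$. The quantile bounds of Attia et al. (2024) have the same order for geometric delays. Glasgow and Wootters (2020) study memoryless delays for strongly convex sums, and Maranjyan and Richtárik (2025) treat heterogeneous data with free communication.

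The synchronous, uncompressed benchmark is $\Theta(n+\sqrt n\,L\Delta/\varepsilon^2)$ gradient evaluations (Fang et al., 2018; Peng et al., 2026). *We reach this number of contacts, up to logarithms, with non-blocking and quantized messages.*

Several of our tools are borrowed. The nested estimator follows Zhou et al. (2018), and normalized steps follow Fang et al. (2018). Coding against the receiver's position comes from Davies et al. (2021) and QuAFL. Expanding and shrinking cubes are the zooming quantizers of control theory (Brockett and Liberzon, 2000; Tatikonda and Mitter, 2004). The sign code for replies is similar to that of Vargaftik et al. (2021). Chains of hidden directions, and the coins that conceal them, are due to Carmon et al. (2020) and Arjevani et al. (2023).

## 2 THE ALGORITHM

### 2.1 System Overview

**Optimization Setting.** There are $n\ge2$ clients. Client $i$ can evaluate unbiased stochastic gradients of $f_i:\mathbb R^d\to\mathbb R$, each with fresh randomness. The server seeks a stationary point of $f=\frac1n\sum_i f_i$. We write $\log$ for the base-two logarithm.

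**System Model.** In each round a uniformly random set of $s$ clients is polled, independently of the past. The server and each polled client exchange one message simultaneously, so neither message can depend on anything received in that round. A message consists of $Bd$ bits and a header of $O(\log n)$ bits.

A *gap* of a client is the period between two of its consecutive polls, or before its first poll. In a gap, client $i$ can evaluate $\mathcal H_i\le K$ stochastic gradients at adaptively chosen points. The number $\mathcal H_i$ may be zero. It is drawn independently for each gap, from a distribution that depends on $i$ and is known to that client.

All parties know the round number and share random bits. Memory and other computation are free. Clients do not communicate with each other.

### 2.2 Algorithm Description

**Overview.** Let $L,\Delta,\sigma,H$ be as in Section 3.1, and let $C_0$ be a large absolute constant. Set

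$$
\delta=\frac\varepsilon L,\quad
m=\Big\lceil1+\frac{\sigma^2}{H\varepsilon^2}\Big\rceil,\quad
N=\frac nm,\quad R=R(N,B),\quad
\lambda=C_0\log^2n,\quad a=2\sqrt{\ln(16n)}.
$$

Let $P$ be the largest power of two not exceeding $\max\{1,\min\{R/\lambda,n/s\}\}$, and put $w=\lceil\lambda^2n/(sP)\rceil$. Write $\mathcal L(\gamma)=(\gamma/\sqrt d)\mathbb Z^d$. Let $Q_r(x)$ be a nearest point to $x$ in $\mathcal L(r\delta)$, so that $\|Q_r(x)-x\|\le r\delta/2$.

The server starts at $0$ and works in epochs of $P$ steps. The *levels* are the powers of two $r<P$.

> **Algorithm 1: one attempt at an epoch, starting from $x_0$.**
>
> 1. *Refresh.* Send $z_P=Q_1(x_0)$ to every client. Each client averages $H\lceil m/n\rceil$ stochastic gradients at $z_P$, rounds the result to $\mathcal L(\varepsilon)$, and reports it. Let $D_P$ be the mean of the reports.
> 2. Draw a shared, uniformly random orthogonal matrix $U$.
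> 3. For $t=0,\dots,P-1$:
>    - For each level $r$ dividing $t$, in decreasing order, set $z_r=Q_r(x_t)$ and run *session* $t/r$ of level $r$. It returns an estimate $D_r$ of $\nabla f(z_r)-\nabla f(z_{2r})$.
>    - Set $g_t=D_P+\sum_{r<P}D_r$ and $x_{t+1}=x_t-\delta g_t/\|g_t\|$. If $g_t=0$, do not move.

An attempt may be aborted, and is then repeated from the same $x_0$. Otherwise the next epoch starts from $x_P$. After $\lceil L\Delta/(P\varepsilon^2)\rceil$ successful epochs, the server outputs a uniformly random one of their iterates $x_t$, $t<P$.

Each vector in the refresh is coded relative to its predecessor from the previous attempt (initially $0$), using Lemma 3.1, and is spread over as many polls as necessary. Headers tell the clients where the server is in the attempt.

**Sessions.** Let $k_0$ be the least positive integer with $2^{Bk_0}\ge\lambda$. For $k\ge k_0$, put $\ell_k=\lceil2^{Bk}/\lambda\rceil$. A session of level $r$ consists of the following windows, in this order, each lasting $rw$ rounds:

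- one *tracking window* of type $k$ for every $k\ge k_0$ with $\ell_k<P/r$;
- $k_0$ *delivery windows*;
- one *reply window*.

A level is *tracked* if its sessions have at least one tracking window.

**Tracking the Model.** For each level $r$, each client shares with the server a cube $o+(\rho/\sqrt d)[-1,1]^d$, whose *radius* is $\rho$. Initially $o=Uz_P$ and $\rho=0$. At the start of each session $u\ge1$, the radius grows by $ar\delta$. Whenever the client is polled in a tracking window, its cube is divided into $2^{Bd}$ equal subcubes. The server names one nearest to $Ux_t$, and this becomes the new cube.

A client is *ready* in session $u$ if, for every $k\ge k_0$ with $\ell_k\le u$, it was polled in a type-$k$ window of one of the sessions $u-\ell_k+1,\dots,u$ of this level. The server encodes $(z_r,z_{2r})$ relative to each ready client's cube, in $k_0$ pieces, one for each delivery window.

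**Replies.** A client that has received all pieces tries, in the following gap, to evaluate $H/2$ stochastic gradients at each of $z_r$ and $z_{2r}$. If it finishes, its answer is the difference of the two averages, divided by $p_i=\Pr(\mathcal H_i\ge H)$. Otherwise its answer is zero.

The client sends the answer when it is polled in the reply window. The norm is rounded at random, without bias, to a multiple of $\varepsilon$, and is placed in the header. For the unit direction $e$, the client sends the signs of $\langle\gamma_l,e\rangle$, where $\gamma_1,\dots,\gamma_d$ are fresh shared standard Gaussian vectors. The server decodes the direction as

$$
\frac{\sqrt{\pi/2}}d\sum_l\operatorname{sign}\langle\gamma_l,e\rangle\,\gamma_l .
$$

This vector has mean $e$ and second moment less than $3$.

**Averaging.** A client is *eligible* if it is ready and was polled in every delivery window and in the reply window. At a tracked level, we also require that it has not yet been picked at this level in this attempt. The server picks $mr^2$ eligible clients uniformly at random, and $D_r$ is the mean of their decoded answers.

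**Aborting.** Let $C_1$ be a large absolute constant. The server aborts as soon as one of the following occurs:

1. A session has fewer than $mr^2$ eligible clients.
2. A picked client signals that its rounded norm exceeds $C_1n\varepsilon$.
3. The sum of $\operatorname{dist}\big(U(x_{t+1}-x_t),\,(a\delta/\sqrt d)[-1,1]^d\big)$ over the steps of the attempt exceeds $\delta$.

## 3 CONVERGENCE ANALYSIS

### 3.1 Analytical Assumptions

1. **Initial Gap:** $f(0)-\inf f\le\Delta$.
2. **Smooth Gradients:** every $\nabla f_i$ is $L$-Lipschitz.
3. **Bounded Variance:** every stochastic gradient has variance at most $\sigma^2$.
4. **Initial Gradients:** $\frac1n\sum_i\|\nabla f_i(0)\|^2\le G^2$.
5. **Probabilistic Progress:** for an even integer $H\ge2$, every client has $\Pr(\mathcal H_i\ge H)\ge1/2$.

Assumption 4 concerns a single point, and $G$ will appear only inside a logarithm.

**Quantization Procedure.** We use the following elementary count.

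**Lemma 3.1.** *A ball of radius $\rho$ contains at most $(5(1+\rho/\gamma))^d$ points of $\mathcal L(\gamma)$. Hence a point of $\mathcal L(\gamma)$ at distance $\rho$ from a vector known to both parties can be sent with a prefix code of length $O(d\log(2+\rho/\gamma))$.*

### 3.2 Main Results

Let $T^*$ be the smallest worst-case expected number of rounds among protocols whose output satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on every instance obeying the assumptions. For $k\in\{H,K\}$, write

$$
R_k=R\Big(\frac{n}{1+\sigma^2/(k\varepsilon^2)},\,B\Big).
$$

**Theorem 3.2.** *There are absolute constants $C,c>0$ such that the following hold for all $1\le s\le n$, all integers $B\ge1$, and all $\varepsilon^2\le L\Delta$.*

*(a) In every dimension,*

$$
T^*\le C\log^Cn\,\left[\frac ns\log\Big(2+\frac G\varepsilon\Big)+\Big(1+\frac n{sR_H}\Big)\frac{L\Delta}{\varepsilon^2}\right].
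$$

*(b) Suppose that $G\ge C\varepsilon$, that $L\Delta/\varepsilon^2\ge C(1+R_K)\log n$, and that*

$$
d\ge C\,\frac{L\Delta}{\varepsilon^2}\,\log^2\!\Big(nK\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big).
$$

*Then*

$$
T^*\ge\frac c{\log n}\Big(1+\frac n{sR_K}\Big)\frac{L\Delta}{\varepsilon^2}.
$$

*Part (b) holds even if the clients' messages are unlimited and the polling schedule is announced in advance. The hard instances have only two distinct local functions, and satisfy $\|\nabla f_i-\nabla f\|\le C\varepsilon$ everywhere.*

**Discussion.** Apart from the start-up term, the bounds agree up to polylogarithmic factors in $n$ when $\sigma=0$. They agree for every $\sigma$ when $H=\Theta(K)$.

Consider exact gradients and $s=1$. With $B=\beta\log n$, the complexity is $n^{\alpha+o(1)}L\Delta/\varepsilon^2$, where $\alpha$ is piecewise linear in $\beta$ with infinitely many pieces:

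| $\beta$ | $[\frac12,\infty)$ | $[\frac15,\frac12]$ | $[\frac19,\frac15]$ | $[\frac1{14},\frac19]$ | $\beta\to0$ |
|---|---|---|---|---|---|
| $\alpha$ | $\frac12$ | $\frac{2-\beta}3$ | $\frac{3-3\beta}4$ | $\frac{4-6\beta}5$ | $\alpha\to1$ |

For short messages, (1) gives

$$
\log R=\min_j\Big\{\frac{\log n+B}j+\frac{Bj}2\Big\}-\frac{3B}2=\sqrt{2B\log n}+O(B).
$$

For constant $B$, one step therefore costs $n\,2^{-\sqrt{2B\log n}}$ contacts, up to polylogarithmic factors. Shortening the messages from $\frac12\log n$ bits per coordinate to a constant *increases the total traffic* by a factor $n^{1/2-o(1)}$.

With noise and $B\ge\frac12\log n$, one step costs $1+(\sqrt{nm}+m)/s$ rounds. Once $m\ge n$, we have $R=n/m$ for every $B$, and one bit per coordinate is enough.

**Synchronous Protocols.** The barrier does not come from the non-blocking replies. Call a protocol *synchronous* if a polled client first reads the server's message, then makes its at most $K$ evaluations, and replies in the same round. This is the pattern of FedAvg.

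**Corollary 3.3.** *For $B\le\log n$, Theorem 3.2(b) holds for synchronous protocols with $R_K$ replaced by $2^BR_K$ throughout.*

Algorithm 1 can also be run synchronously, so for constant $B$ this is again tight up to polylogarithmic factors. For $\sigma=0$ and $s=1$, uncompressed synchronous SGD solves the hard instances in $O(L\Delta/\varepsilon^2)$ rounds, since sampling a client adds variance $O(\varepsilon^2)$ (Ghadimi and Lan, 2013). On these instances, a constant-rate downlink causes a slowdown of $n^{1-o(1)}$.

### 3.3 Overview of the Analysis

The upper bound rests on three lemmas. The first says that tracking works. It loses $O(\log\log n)$ bits per coordinate over the *whole* sequence of polls. Losing even one bit at each poll would change the exponent for constant $B$.

**Lemma 3.4.** *Until the attempt is aborted, $k_0Bd$ bits suffice to send $(z_r,z_{2r})$ to any ready client.*

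The second is where formula (1) enters.

**Lemma 3.5.** *An attempt succeeds with probability at least $1/2$.*

Readiness depends on past polls, which also influenced the iterates. The third lemma handles this dependence by revealing a client's identity only when it is picked.

**Lemma 3.6.** *Conditionally on $x_0$ and on success, $\mathbb E\|g_t-\nabla f(x_t)\|=O(\varepsilon\log n)$ for each $t<P$.*

**The lower bound.** The hard function has a high-dimensional variable $y$ and a sequence of small registers, each with a secret direction. Once register $j$ is set, half of the clients, the *guides*, pull $y$ toward a target $y_j$. The other half, the *guards*, disclose the next secret direction only when queried near $y_j$. A guard's own gradients give it no help in finding a target.

Every $2^{Bk}$-th target makes a fresh Gaussian jump of length about $2^{Bk}$. By a volume bound, a guard needs $k+1$ messages to recover from this jump. Fast progress thus requires many tightly packed sequences of polls, and a first-moment count shows that there are too few.

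## 4 CONCLUSION AND LIMITATIONS

Heterogeneous data, non-blocking random polling and quantization can be combined at the synchronous finite-sum rate, but only when messages carry about $\frac12\log n$ bits per coordinate. Formula (1) gives the loss below this threshold.

The bounds leave a polylogarithmic gap. The lower bound needs high dimension. It also needs a cap on each message, as in rounds of fixed length, and does not apply to a budget that holds only on average. Unlike QuAFL, the algorithm stores $O(\log n)$ vectors per client on both sides, and it needs two local evaluations in a typical gap. We have not evaluated it experimentally. Convex objectives and rates below one bit per coordinate are not treated here.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Programming*.
- Attia, Gaash, Koren (2024). Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503.
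- Brockett, Liberzon (2000). Quantized feedback stabilization of linear systems. *IEEE Trans. Automatic Control*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Programming*.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Davies, Gurunathan, Moshrefi, Ashkboos, Alistarh (2021). New bounds for distributed mean estimation and variance reduction. *ICLR*.
- Dorfman, Vargaftik, Ben-Itzhak, Levy (2023). DoCoFL: Downlink compression for cross-device federated learning. arXiv:2302.00543.
- Dubhashi, Ranjan (1998). Balls and bins: A study in negative dependence. *Random Structures & Algorithms*.
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optimization*.
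- Glasgow, Wootters (2020). Asynchronous distributed optimization with stochastic delays. arXiv:2009.10717.
- Gruntkowska, Tyurin, Richtárik (2024). Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. *NeurIPS*.
- Huang, Chen, Yin, Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*.
- Jiang, Yu, Li (2026). Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510.
- Koloskova, Stich, Jaggi (2022). Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*.
- Korhonen, Alistarh (2021). Towards tight communication lower bounds for distributed optimisation. *NeurIPS*.
- Maranjyan, Richtárik (2025). Ringleader ASGD. arXiv:2509.22860.
- Mishchenko, Bach, Even, Woodworth (2022). Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638.
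- Peng, Tang, Jia (2026). Dense weak hiding. arXiv:2609.00045.
- Philippenko, Dieuleveut (2021). Preserved central model for faster bidirectional compression in distributed settings. arXiv:2102.12528.
- Sattler, Wiedemann, Müller, Samek (2019). Robust and communication-efficient federated learning from non-IID data. arXiv:1903.02891.
- Tatikonda, Mitter (2004). Control under communication constraints. *IEEE Trans. Automatic Control*.
- Tsitsiklis, Luo (1987). Communication complexity of convex optimization. *J. Complexity*.
- Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- Vargaftik, Ben Basat, Portnoy, Mendelson, Ben-Itzhak, Mitzenmacher (2021). DRIVE: One-bit distributed mean estimation. *NeurIPS*.
- Zakerinia, Talaei, Nadiradze, Alistarh (2024). Communication-efficient federated learning with data and client heterogeneity. *AISTATS*. arXiv:2206.10032.
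- Zhou, Xu, Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## A The Complete Analysis

### A.1 Overview and Notation

The symbol $\lesssim$ hides absolute constants. By (1), $R(N,B)$ increases with $N$, and $R(N/b,B)\ge R(N,B)/b$ for $b\ge1$. Moreover, $R=N$ if $N\le1$, and $1\le R\le\sqrt N$ otherwise.

We use four standard facts.

- **(F1)** The unit ball of $\mathbb R^d$ has volume at most $(2\pi\mathrm e/d)^{d/2}$.
- **(F2)** For a uniformly random unit vector $e\in\mathbb R^d$, a fixed unit vector $x$ and $t\ge0$, we have $\Pr(\langle e,x\rangle>t)\le\exp(-dt^2/2)$.
- **(F3)** The poll indicators are negatively associated. Hence, if $X$ counts the clients whose own polls satisfy an increasing condition, then $\Pr(X\le\mathbb EX/2)\le\exp(-\mathbb EX/8)$ (Dubhashi and Ranjan, 1998).
- **(F4)** A $d'\times M$ matrix with independent $\mathcal N(0,1/d')$ entries has all singular values within $\sqrt{M/d'}+t$ of $1$, except with probability at most $2\exp(-d't^2/2)$ (Davidson and Szarek, 2001).

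**Proof of Lemma 3.1.** The lattice cells around these points are disjoint, have volume $(\gamma/\sqrt d)^d$, and lie in a ball of radius $\rho+\gamma/2$. Apply (F1). For the code, send $\lceil\log(2+\rho/\gamma)\rceil$ in unary, followed by the index of the point in the corresponding ball. ∎

For the upper bound, define the *ideal attempt*, which never aborts. Picked clients receive $z_r,z_{2r}$ and return their quantized answers regardless of any length limit. If too few clients are eligible, the sample is completed at random, still without repeats at a tracked level. This is possible because a level picks $mrP\le mP^2\le n$ clients in total.

By Lemma 3.4, the real attempt agrees with the ideal one until it aborts. The ideal iterates do not depend on $U$.

### A.2 Properties of Tracking

**Proof of Lemma 3.4.** Consider the distance from $Ux_t$ to the client's cube. It starts at no more than $\delta/2$, and passing to a nearest subcube leaves it unchanged.

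Between consecutive sessions, the model makes $r$ steps and the cube is enlarged by the Minkowski sum of $r$ copies of $(a\delta/\sqrt d)[-1,1]^d$. The distance therefore grows by at most the corresponding $r$ terms in abort rule 3. It stays below $2\delta$, so $\|U^\top o-x_t\|\le\rho+2\delta$.

We now bound $\rho$ for a client that is ready in session $u$. Consider the increment $ar\delta$ made in session $u'\in[1,u]$. Let $k\ge k_0$ be the least index with $\ell_k>u-u'+1$. By readiness, a tracking poll of each type $k_0,\dots,k-1$ followed this increment, so it has been divided by at least $2^{B(k-k_0)}$.

Fewer than $\ell_k\le2^{Bk+1}/\lambda$ increments belong to a given $k$. Only $O(\log n)$ values of $k$ occur, since $\ell_k\ge2^{k-k_0}$ and $u<P\le\sqrt n$. Hence

$$
\frac\rho{r\delta}\lesssim a\log n\cdot\frac{2^{Bk_0}}\lambda.
$$

The point $z_r\in\mathcal L(r\delta)$ lies within $\rho+3r\delta$ of $U^\top o$. Also,

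$$
\|z_r-z_{2r}\|\le r\delta/2+r\delta+r\delta\le3r\delta.\tag{2}
$$

The point $z_{2r}$ either belongs to $\mathcal L(2r\delta)$ or is the known point $z_P$. By Lemma 3.1 and $2^{Bk_0}\ge\lambda$, the pair has at most $(C'a\log n\cdot2^{Bk_0}/\lambda)^d$ possible values, where $C'$ does not depend on $C_0$. For large $C_0$, this is at most $2^{k_0Bd}$. ∎

**Proof of Lemma 3.5.** We bound the probability that each rule is triggered in the ideal attempt.

*Rule 1.* There are no sessions if $P=1$, so assume $2\le P\le R/\lambda$. Put $\theta_k=\min\{1,2^{Bk}/P\}$ for $k\ge1$. Choose $j\ge2$ such that $\theta_k<1$ exactly when $k\le j-2$. By (1),

$$
\frac n{P^2}\prod_{k\ge1}\theta_k
=m\,\frac{N2^{B(j-1)(j-2)/2}}{P^j}
\ge m\Big(\frac RP\Big)^j\ge m\lambda^2.\tag{3}
$$

A given client is polled in at least one of $\ell$ given windows of level $r$ with probability at least

$$
1-\exp(-\lambda^2\ell r/P)\ge(1-\mathrm e^{-\lambda})\min\{1,\lambda\ell r/P\}.
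$$

A session has at most $\lambda$ windows, and $(1-\mathrm e^{-\lambda})^\lambda\ge1/2$. Different windows are independent, and $\lambda\ell_k\ge2^{Bk}$. The expected number of ready clients is therefore at least $A/2$, where

$$
A=n\prod_{k\ge k_0}\theta_k\ge mP^2\lambda^2 .
$$

By (F3), at least $A/4$ clients are ready, except with probability $\exp(-A/16)$. At most $mP^2\le A/8$ of them have been picked before at this level.

The delivery and reply windows are independent of all this. Since $\lambda>2^{Bk}$ for $k<k_0$, a client is polled in all $k_0+1$ of them with probability at least

$$
\frac12\Big(\frac rP\Big)^2\prod_{1\le k<k_0}\theta_k .
$$

By (3), the conditional expectation of the number of eligible clients is at least $mr^2\lambda^2/16$. Apply (F3) again and sum over the fewer than $2P$ sessions. For large $C_0$, the total probability is at most $1/8$.

*Rule 2.* By (2) and $p_i\ge1/2$, an answer has second moment at most $2(9r^2\varepsilon^2+4\sigma^2/H)$. Thus its rounded norm and its decoded value both have second moment

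$$
O(mr^2\varepsilon^2).\tag{4}
$$

At most $mP^2\le n$ answers are picked over all levels, and $mr^2\le n$. Markov's inequality bounds the probability by $1/8$ for large $C_1$.

*Rule 3.* Condition on the ideal iterates. For a step $v$ with $\|v\|\le\delta$, (F2) gives

$$
\mathbb E\operatorname{dist}^2\Big(Uv,\tfrac{a\delta}{\sqrt d}[-1,1]^d\Big)
\le\delta^2\int_0^\infty4t\,\mathrm e^{-(a+t)^2/2}\,dt
\le4\delta^2\mathrm e^{-a^2/2}.
$$

The sum in rule 3 thus has mean at most $2P\delta\,\mathrm e^{-a^2/4}\le\delta/8$. It exceeds $\delta$ with probability at most $1/8$. ∎

### A.3 Convergence

**Proof of Lemma 3.6.** Conditioning on success at most doubles the mean of a nonnegative variable. It therefore suffices to treat the ideal attempt.

Different levels use different rounds, and the law of the polls is invariant under relabelling the clients. So we can generate the polls of a tracked level on $n$ anonymous slots, and then map slots to clients by an independent uniformly random bijection. At an untracked level, eligibility involves only the current session, and we use a new bijection for each session.

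Picks depend only on the anonymous polls and the server's coins. Condition on all of these. The ideal iterates depend on each bijection only through its values on the slots picked so far. Given the earlier picks and answers, the next sample is therefore a uniformly random set of $mr^2$ clients. It is drawn from all clients at an untracked level, and from the clients not yet picked at a tracked level.

Client $i$'s decoded answer has mean $\nabla f_i(z_r)-\nabla f_i(z_{2r})$, whose norm is at most $3r\varepsilon$. Given the sample, the answers are independent. Sampling without replacement does not increase variance, so by (4) the conditional variance of $D_r$ is $O(\varepsilon^2)$.

At an untracked level, $D_r$ is unbiased. At a tracked level, at most $mrP$ clients are excluded, so the bias is at most $6mr^2P\varepsilon/n$. Such a level has $2^B/\lambda\le\ell_{k_0}<P/r$. Using $r\le P$ and the term $j=3$ of (1),

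$$
\frac{mr^2P}n\le\frac{\lambda P^3}{N2^B}\le\frac{\lambda P^3}{R^3}\le1.
$$

Hence every $D_r$ with $r<P$ has expected error $O(\varepsilon)$.

Before rounding, each refresh report has variance at most $n\sigma^2/(Hm)\le n\varepsilon^2$. The reports are independent, so $\mathbb E\|D_P-\nabla f(z_P)\|\le2\varepsilon$.

The quantities estimated by $D_P,\dots,D_1$ sum to $\nabla f(z_1)$, which is within $\varepsilon/2$ of $\nabla f(x_t)$. There are $O(\log n)$ of them. ∎

**Proof of Theorem 3.2(a).** For $g\ne0$ we have $\langle\nabla f(x),g/\|g\|\rangle\ge\|\nabla f(x)\|-2\|g-\nabla f(x)\|$. By smoothness,

$$
f(x_{t+1})\le f(x_t)-\delta\|\nabla f(x_t)\|+2\delta\|g_t-\nabla f(x_t)\|+L\delta^2/2 .
$$

This also holds when $g_t=0$. Sum over the at least $L\Delta/\varepsilon^2$ steps of the successful epochs. Lemma 3.6 gives $\mathbb E\|\nabla f(\hat x)\|\lesssim\varepsilon\log n$.

It remains to count rounds. The sessions of an attempt take at most $\lambda Pw\log n\lesssim\lambda^3(n/s)\log n$ rounds.

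For the refresh, note that in any $2\lceil n/s\rceil$ rounds a given client has constant probability of being polled, completing a gap with at least $H$ evaluations, and being polled again. All clients do so within $O((n/s)\log n)$ expected rounds. Call such a period a *sweep*.

The anchor $z_P$ moves by at most $(P+1)\delta$ between attempts, so sending it takes $O(\log n)$ sweeps. Computing the reports takes $\lceil m/n\rceil$ sweeps.

Let $Z$ be the largest sampling error among the reports of this attempt, and $Z'$ that of the previous attempt. By Lemma 3.1, returning the reports takes

$$
O\big(\log n+\log(2+Z/\varepsilon)+\log(2+Z'/\varepsilon)\big)
$$

sweeps. Charge each error term to the attempt that produced it. Given the past, $\mathbb EZ^2\le n^2\varepsilon^2$, so the expected charge is $O(\log n)$. The first attempt needs a further $O(\log n+\log(2+G/\varepsilon))$ sweeps.

Apart from this start-up, an attempt thus costs $(n/s)(1+1/N)\log^{O(1)}n$ expected rounds, up to a constant. By Lemma 3.5, the expected number of attempts is at most $2\lceil L\Delta/(P\varepsilon^2)\rceil$.

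If $N\ge1$, use $n/(sP)\lesssim1+\lambda n/(sR)$. If $N<1$, use $P=1$ and $R=N$. In both cases we obtain the stated number of rounds.

Finally, run the algorithm with $\varepsilon$ divided by a large multiple of $\log n$. This changes $m$, $R$ and the number of steps by factors $O(\log^2n)$. ∎

### A.4 The Hard Instance

From now on, $m=1+\sigma^2/(K\varepsilon^2)$, $N=n/m$ and $R=R_K$. Let $J$ attain the minimum in (1).

If $J\ge2$, comparing the terms $J-1$ and $J$ gives $2^{B(J-2)}\le R$. Raising this to the power $J$ gives $B(J-2)(J+1)/2\le\log n$. Hence $J^2\lesssim\log n$.

Put

$$
r_{\max}=2^{B\max\{J-2,0\}}\le\max\{1,R\},
\qquad M=\lfloor c_1L\Delta/(J\varepsilon^2)\rfloor,
$$

where $c_1$ is a small absolute constant. The hypotheses give $M\ge4r_{\max}$. For $j\le M$, let $r_j$ be the largest power of $2^B$ that divides $j$ and is at most $r_{\max}$. Then $\sum_jr_j\le JM$.

The variables are registers $x_1,\dots,x_M\in\mathbb R^D$ and a vector $y\in\mathbb R^{d'}$. Here $D$ is a large constant multiple of $\log(nKmM)$, rounded up, and $d'=d-MD$. By hypothesis, $d'$ exceeds $MD\log n$ by as large a constant factor as we need.

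Independently, draw uniformly random unit vectors $e_j\in\mathbb R^D$ and vectors $v_j\sim\mathcal N(0,I_{d'}/d')$. The targets are

$$
y_0=0,\qquad y_j=\sum_{l\le j}r_lv_l .
$$

Call the draw *regular* if the matrix $(v_1,\dots,v_M)$ has all singular values in $[1/2,2]$. By (F4), this has probability at least $0.99$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$
\Gamma_r(u)=\int_{u-r}^u\psi,\qquad
h(x)=\sqrt{1+\|x\|^2},\qquad
\varphi(y)=\psi(2-64\|y\|^2),\qquad
u_j=\langle e_j,x_j\rangle-\tfrac12h(x_j).
$$

The ramp $\Gamma_r$ vanishes for $u\le0$, has slope $1$ on $[1,r]$, and equals $r$ for $u\ge r+1$. Its slope always lies in $[0,1]$. The bump $\varphi$ equals $1$ for $\|y\|\le1/8$ and vanishes for $\|y\|^2\ge1/32$.

For a small absolute constant $\kappa\le1/4$, let $F=F_0+F_1+F_2$, where

$$
\begin{aligned}
F_0&=\sum_{j=1}^M\Big[\kappa^3h(x_j)-\Gamma_{r_j+2}(u_j)-\psi(u_{j+1})\,\Gamma_5(u_j+4)\Big],\\
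F_1&=\kappa\,h\Big(y-\sum_{j=1}^M\Gamma_{r_j}(u_j-1)\,v_j\Big),\\
F_2&=-\kappa^2\sum_{j=1}^M\varphi(y-y_{j-1})\,\Gamma_5(u_j+4).
\end{aligned}
$$

We read $\psi(u_{M+1})$ as $0$.

**Lemma A.1.** *For a regular draw:*

1. *The Hessians of $F_0,F_1,F_2$ and the gradients of $F_1,F_2$ are bounded by an absolute constant.*
2. *$F(0)-\inf F\lesssim JM$.*
3. *$\|\nabla F\|\ge\kappa^3/2$ at every point with $u_M\le0$.*

**Proof.** (1) The functions $h$, $u_j$, $\Gamma_r$, $\psi$ and $\varphi$ have first and second derivatives bounded independently of $r$ and of the dimension. In every product above, both factors are bounded. Thus the Hessian of $F_0$ is block tridiagonal with bounded blocks.

By regularity, the argument of $h$ in $F_1$ has a bounded Jacobian. Its second derivatives contribute a block diagonal matrix with bounded blocks to the Hessian of $F_1$.

Distinct targets are at least $1/2$ apart. The summands of $F_2$ therefore have disjoint supports, which gives the bounds for $F_2$.

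(2) All the terms of the form $\kappa^3h$ and $\kappa h$ are minimal at the origin. The remaining terms are nonpositive, and their sum is at least $-\sum_j(r_j+12)$.

(3) Suppose that $\|\nabla F\|<\kappa^3/2$. Write $\zeta_j=x_j/h(x_j)$, so that $\|\zeta_j\|<1$. Then

$$
\nabla_{x_j}F=\kappa^3\zeta_j-\mu_j\big(e_j-\zeta_j/2\big),
$$

where

$$
\begin{aligned}
\mu_j={}&\Gamma'_{r_j+2}(u_j)-\kappa\,\Gamma'_{r_j}(u_j-1)\langle\nabla h,v_j\rangle\\
&+\big[\psi(u_{j+1})+\kappa^2\varphi(y-y_{j-1})\big]\Gamma_5'(u_j+4)+\psi'(u_j)\,\Gamma_5(u_{j-1}+4).
\end{aligned}
$$

Here $\nabla h$ is evaluated at the argument in $F_1$, and the last term is absent for $j=1$.

Only the second term can be negative. It has size at most $2\kappa$, and it vanishes outside $u_j\in[1,r_j+2]$, where the first term equals $1$. So $\mu_j\ge0$ always, and $\mu_j\ge1/2$ on that interval.

We must have $\mu_j<\kappa^2$, since otherwise $\|\nabla_{x_j}F\|\ge\kappa^2/2-\kappa^3\ge\kappa^3$.

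We must also have $u_j\ge-3$. Indeed, $u_j=h(x_j)(\langle e_j,\zeta_j\rangle-1/2)$. If $u_j<-3$, then $\langle e_j,\zeta_j\rangle<1/2$ and $h(x_j)>2$, so $\|\zeta_j\|^2>3/4$. The distance from $\zeta_j$ to the ray $\mathbb R_{\ge0}e_j$ then exceeds $1/\sqrt2$. It follows that $\nabla_{x_j}F=(\kappa^3+\mu_j/2)\zeta_j-\mu_je_j$ has norm at least $\kappa^3/\sqrt2$, a contradiction.

Consequently each register is either *set*, with $u_j>r_j+2$, or *unset*, with $-3\le u_j<1$. An unset register has $\Gamma_5'(u_j+4)=1$, and so

$$
\psi(u_{j+1})+\kappa^2\varphi(y-y_{j-1})<\kappa^2.\tag{5}
$$

In particular, its successor is unset. The set registers are therefore $1,\dots,l$ for some $l\ge0$, and the argument of $h$ in $F_1$ equals $y-y_l$.

Now $\|\nabla_yF\|\ge\kappa\|\nabla h(y-y_l)\|-O(\kappa^2)$. For small $\kappa$, this forces $\|y-y_l\|\le1/8$, and so $\varphi(y-y_l)=1$. If $l<M$, this contradicts (5) for $j=l+1$. Hence $l=M$ and $u_M>0$. ∎

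Make $n_1=\lceil n/2\rceil$ clients *guides*, with function $F_0+(n/n_1)F_1$ and exact gradients. Make the other $n_2$ clients *guards*, with function $F_0+(n/n_2)F_2$. A guard's stochastic gradient is

$$
\nabla F_0+\frac\xi q\,\frac n{n_2}\nabla F_2,\qquad
\xi\sim\mathrm{Bernoulli}(q),\qquad q=\min\{1,C_2\varepsilon^2/\sigma^2\},
$$

with $q=1$ if $\sigma=0$.

Finally, rescale each local function $\Phi$ to $b\tau\,\Phi(\cdot/\tau)$, where $b=20\varepsilon/\kappa^3$ and $\tau=C_3b/L$. By Lemma A.1, suitable constants $C_2,C_3,c_1$ make every regular draw satisfy Assumptions 1–3, with $\|\nabla f_i-\nabla f\|\lesssim\varepsilon$. Assumption 4 holds because $\nabla F_0(0)=0$. Every point with $u_M\le0$ has $\|\nabla f\|\ge10\varepsilon$. We continue in the unscaled coordinates.

### A.5 Lower Bounding the Number of Rounds

Give each gap of each guard $K$ independent coins $\xi$, one for each possible evaluation. The gap is *lucky* if some coin equals $1$. This has probability $p\le\min\{1,Kq\}$, so

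$$
pm\lesssim1.\tag{6}
$$

Let $\omega$ collect the polls, the step counts, the coins and the protocol's random bits. We define times $t_1<\dots<t_M$ that depend only on $\omega$.

Put $t_1=0$. A guard is *prepared for $j$* in a gap if, for every $1\le l\le j$, the number $k$ of its polls after round $t_l$, up to and including the start of the gap, satisfies $2^{Bk}>r_l$. Every guard is always prepared for $0$. Let $t_{j+1}$ be the earliest end of a lucky gap in which some guard is prepared for $j$. Write $\operatorname{lev}(t)=\max\{j:t_j\le t\}$.

Set $W=n/(sR)$ and $T=c_2M\max\{1,W\}/J$, where $c_2$ is a small absolute constant.

**Lemma A.2.** *For any protocol, with probability at least $0.99$, either $t_M\le T$ or any output made by round $T$ has $u_M\le0$.*

**Proof.** Consider a *censored run*. In a gap that ends in round $t$, the oracle is changed in two ways:

- For $j>\operatorname{lev}(t)$, the factors $\Gamma_{r_j+2}(u_j)$, $\psi(u_j)$ and $\Gamma_{r_j}(u_j-1)$ are replaced by zero.
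- For a guard that is not prepared for $j$, the factor $\varphi(y-y_j)$ is replaced by zero.

The censored oracle in this gap depends only on $\omega$ and on the pairs $(e_j,v_j)$ with $j\le\operatorname{lev}(t)$. This is clear for $F_0$ and $F_1$. The summand $\varphi(y-y_j)\Gamma_5(u_{j+1}+4)$ of $F_2$ contributes only if the gap is lucky and the guard is prepared for $j$, and then $t_{j+1}\le t$.

By induction, all messages up to round $t$, and all queries in gaps ending by round $t$, depend only on these data. The server's messages in round $t$ use only earlier replies. Hence *its messages in rounds up to and including $t_l$ do not depend on $v_l$.*

Call the censored run *bad* if one of the following happens:

- (i) A query in a gap ending in a round $t\le T$ has $u_j>0$ for some $j>\operatorname{lev}(t)$. Or $t_M>T$, and an output made by round $T$ has $u_M>0$.
- (ii) In a gap ending by round $T$, a guard that is not prepared for $j$ makes a query with $\varphi(y-y_j)>0$.

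If the run is not bad, each censored factor vanishes together with its gradient at the relevant query. The real and censored runs then coincide up to round $T$. It remains to bound the probabilities of (i) and (ii).

In (i), given $\omega$, the point is independent of $e_j$, and $u_j>0$ requires $\langle e_j,x_j\rangle>\|x_j\|/2$. By (F2), the probability for one point and one $j$ is at most $\exp(-D/8)$.

For (ii), fix $\omega$, a guard, one of its evaluations, and an index $j$ for which it is not prepared. There is an $l\le j$ such that the guard has received only $k$ messages after round $t_l$, with $2^{Bk}\le r_l$. Condition also on all hidden vectors other than $v_l$.

The guard has never been prepared for $l$ or for any later index, so its censored oracles so far do not involve $v_l$. Neither do the messages it received up to round $t_l$. Its query is therefore determined by the remaining $k\le\log r_l$ messages. It has at most

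$$
2^{k(Bd+O(\log n))}\le r_l^{\,d}\,2^{O(\log^2n)}
$$

possible values.

Under this conditioning, $y_j$ equals $r_lv_l$ plus a fixed vector. By (F1) and the maximum of the Gaussian density, it falls in a given ball of radius $1/\sqrt{32}$ with probability at most

$$
\big(\sqrt{\mathrm e/32}\,/\,r_l\big)^{d'}\le(3r_l)^{-d'}.
$$

The probability of (ii) for this evaluation and this $j$ is thus at most

$$
r_l^{\,MD}\,2^{O(\log^2n)}\,3^{-d'}\le2^{-d'},
$$

using $r_l\le n^2$ and the choice of $d'$.

There are at most $KsT+1\lesssim KnmM$ points to consider, and $M$ indices. A union bound and the choice of $D$ finish the proof. ∎

**Lemma A.3.** $\Pr(t_M\le T)\le0.1$.

**Proof.** If $W\le1$, then $t_M\ge M-1>T$. Assume $W>1$, so that $T/W=c_2M/J$.

A *burst* is a pair consisting of a guard and a round $t\le T$ with two properties. First, a lucky gap of the guard ends in round $t$. Second, the guard has earlier polls $t>\tau_0>\dots>\tau_{J-2}$ with $\tau_k>t-2^{Bk}W$. For $J=1$ the second requirement is empty.

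There are at most $2^{Bk}W$ choices for $\tau_k$, and different rounds are independent. By the choice of $J$ and (6),

$$
\mathbb E[\#\text{bursts}]
\le Tsp\prod_{k=0}^{J-2}\frac{2^{Bk}Ws}n
=\frac TW\,np\,\frac{2^{B(J-1)(J-2)/2}}{R^J}
=\frac TW\,pm\lesssim c_2M.\tag{7}
$$

Suppose that $t_M\le T$. For each $0\le k\le J-2$,

$$
\sum_{j=r_{\max}}^{M-1}\big(t_{j+1}-t_{j+1-2^{Bk}}\big)\le2^{Bk}T,
$$

so at most $T/W$ of the summands exceed $2^{Bk}W$. Discard the corresponding indices $j$, for every $k$. At least $M-r_{\max}-JT/W\ge M/2$ indices remain.

Take a remaining $j$, and the guard whose gap defines $t_{j+1}$. For each $k$, the interval $[j+1-2^{Bk},j]$ contains a multiple $l$ of $2^{Bk}$, and $r_l\ge2^{Bk}$. Since the guard is prepared for $j$, it has at least $k+1$ polls strictly between $t_l$ and $t_{j+1}$. Also $t_l\ge t_{j+1}-2^{Bk}W$. Thus this guard and the round $t_{j+1}$ form a burst.

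Different indices give different bursts, so there are at least $M/2$ of them. For small $c_2$, Markov's inequality and (7) bound the probability of this by $0.1$. ∎

**Proof of Theorem 3.2(b).** Suppose that a protocol has $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ and uses at most $T/10$ expected rounds on every regular draw. By Markov's inequality, on each such draw it stops by round $T$ with $\|\nabla f(\hat x)\|<10\varepsilon$ with probability at least $0.8$. By Lemma A.1, this output has $u_M>0$.

Averaged over the draw, the event has probability at least $0.79$. By Lemmas A.2 and A.3, it has probability at most $0.11$, a contradiction. Therefore

$$
T^*\ge\frac T{10}\gtrsim\frac1{J^2}\Big(1+\frac n{sR}\Big)\frac{L\Delta}{\varepsilon^2},
$$

and $J^2\lesssim\log n$. The argument conditioned on the entire polling schedule, and never used the length of a client's message. ∎

**Proof of Corollary 3.3.** Treat the evaluations made during a poll as a gap that starts and ends in that round. Keep the same $J$, but take

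$$
r_{\max}=2^{B(J-1)}\le\max\{1,2^BR\}\le n^2,\qquad W=\frac n{s2^BR}.
$$

Lemmas A.1 and A.2 hold with the same proofs, because the server's messages still depend only on earlier rounds.

In Lemma A.3, the index $k$ now runs from $1$ to $J-1$, and the poll in round $t$ counts toward preparation. A burst becomes a lucky poll in round $t$, together with earlier polls $\tau_1>\dots>\tau_{J-1}$ satisfying $\tau_k>t-2^{Bk}W$. The expected number of bursts is at most

$$
Tsp\prod_{k=1}^{J-1}\frac{2^{Bk}Ws}n
=\frac TW\,np\,\frac{2^{BJ(J-1)/2}}{(2^BR)^J}
=2^{-B}\,\frac TW\,pm .
$$

So (7) still holds, and the rest of the proof is unchanged. ∎
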